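# A short proof of BIC consistency for varying coefficient quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariate effects change with the quantile level, variables can be selected over a whole interval of levels by an integrated BIC. Zheng and Peng (2017) showed that this criterion identifies the true model, both among unpenalized fits and along an adaptive LASSO path. We give a short, self-contained proof of both statements. It rests on one lower bound for the empirical check loss, valid for all coefficient vectors and all levels in the interval. The bound follows from the triangle inequality and Doob's maximal inequality. The original argument tacitly assumes an integrable response. We replace this by a weaker tail condition, and show that the condition is necessary whenever there is a relevant covariate.

**Keywords:** Bayesian information criterion; Check loss; Model selection consistency; Quantile regression

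## 1 Introduction

In quantile regression (Koenker and Bassett, 1978), a covariate may act on one part of the response distribution and leave the rest unchanged. To retain such covariates, Peng et al. (2014) applied the adaptive LASSO (Zou, 2006) over an interval of quantile levels with a common tuning parameter. Zheng and Peng (2017), hereafter ZP, justified choosing this parameter by an integrated BIC. Their main result, Theorem 3, states that the true model minimizes the criterion with probability tending to one. Their Corollary 1 transfers this to the tuning parameter.

Related criteria were studied by Machado (1993) for M-estimators and by Lee et al. (2014) at a single quantile. Over a continuum of quantiles, Zheng et al. (2015) and Jacobson et al. (2026) treat high dimensional models, using empirical process theory under further design conditions. The closest work is ZP's own fixed-dimensional proof. It splits the loss into seven terms, verifies VC and Donsker properties, and applies a functional law of the iterated logarithm. It also needs a local expansion of the expected loss, a convexity argument, and a recursive partition of the quantile interval. The corollary further uses two theorems whose proofs are referred to Peng et al. (2014).

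In this work, these steps are replaced by a single inequality. We split the observations according to whether their conditional rank lies below, inside or above a narrow band around the quantile level. The split does not depend on the coefficient vector, which therefore factors out of every random average. What remains are three weighted empirical distribution functions on $[0,1]$. A band of width of order $n^{-1/2}$ excludes overfitted models, and a band of fixed width excludes underfitted ones. No convergence rate for an estimator is needed in the proof of Theorem 3.

Several ingredients are known. Uniform variables underlie the pivotal scores of Parzen et al. (1994) and Belloni and Chernozhukov (2011), and weighted empirical processes are treated by Koul (2002). Portnoy and Koenker (1997) use a three-way split for computation. Curvature is extracted from observations with small errors by Tsakonas et al. (2014) and d'Orsi et al. (2021) for the Huber loss, and by Tajdini et al. (2026) for the absolute loss. Our contribution is to combine these ideas into the global bound of Lemma 1 and to derive model identification from it.

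Section 2 gives the model, the conditions and the key inequality. Section 3 treats the BIC, Section 4 concludes, and the Appendix contains all proofs. The theorems and the corollary carry the numbers of their counterparts in ZP.

## 2 The adaptively weighted LASSO estimator

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X=(1,Z')'\in\mathbb R^p$ and $p$ is fixed. The conditional quantiles satisfy

$$Q_Y(\tau\mid X)=X'\beta_0(\tau),\qquad \tau\in\Delta=(\tau_L,\tau_U),\quad 0<\tau_L<\tau_U<1.$$

The true model is $S_T=\{j\ge2:\beta_0^{(j)}(\tau)\neq0\text{ for some }\tau\in\Delta\}$. We write $P_n$ for the sample average and "w.h.p." for "with probability tending to one". With $\rho_\tau(z)=z(\tau-1\{z<0\})$, put

$$L(\tau,\beta)=P_n\,\rho_\tau(Y-X'\beta),\qquad \sigma_0(\tau)=L(\tau,\beta_0(\tau)).$$

The estimator $\hat\beta_\lambda(\tau)$ is any measurably chosen minimizer of

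$$L(\tau,\beta)+\frac\lambda n\sum_{j=2}^p\omega_j(\tau)|\beta^{(j)}|.\tag{1}$$

Its loss is $\hat\sigma_\lambda(\tau)=L(\tau,\hat\beta_\lambda(\tau))$, and it selects $S_\lambda=\{j\ge2:\hat\beta^{(j)}_\lambda(\tau)\ne0\text{ for some }\tau\in\Delta\}$. As in ZP, the nonnegative weights may depend on the data and are assumed throughout to satisfy:

**(A1)** $\sup_{\tau\in\Delta}\omega_j(\tau)=O_p(1)$ for $j\in S_T$.

**(A2)** $1/\inf_{\tau\in\Delta}\omega_j(\tau)=O_p(n^{-1/2}\log\log n)$ for $j\ge2$, $j\notin S_T$.

### 2.1 Technical conditions

Let $f_\tau(t\mid x)$ be the density of $Y-X'\beta_0(\tau)$ given $X=x$.

**C1.** $E\|X\|^2<\infty$, $E(XX')$ is positive definite, and $\beta_0$ is bounded and continuous on $\Delta$.

**C2.** There are constants $f_0,\bar f,\delta>0$ such that, for all $\tau\in\Delta$ and all $x$, $f_\tau(t\mid x)\le\bar f$ for all $t$ and $f_\tau(t\mid x)\ge f_0$ for $|t|\le\delta$.

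**C3.** If $S_T\neq\emptyset$, then $P_n|Y|=o_p(n/\log n)$.

C1 and C2 are weaker than ZP's conditions of the same names. ZP require third moments of $X$ and a Lipschitz $\beta_0$. They also require a bounded density with $f_\tau(0\mid x)>\underline f$ and $|f_\tau(t\mid x)-f_\tau(0\mid x)|\le A_0|t|$ near zero, which gives C2 with $f_0=\underline f/2$.

ZP list no tail condition. However, Step 2 of Part I of their proof applies a law of large numbers to $\sigma_0(\tau)$, and so presupposes $E|Y|<\infty$. C3 asks for less. It holds if $E|Y|^\gamma<\infty$ for some $\gamma\in(1/2,1]$, since then $(\sum_i|Y_i|)^\gamma\le\sum_i|Y_i|^\gamma=O_p(n)$. In particular, Cauchy errors are allowed. Proposition 1 shows that the conclusion of Theorem 3 is false whenever C3 fails.

### 2.2 Asymptotic properties

**Lemma 1.** *Under C1 and C2, there are constants $c,C,h_0>0$ and positive random variables $r_n=O_p(n^{-1/2})$ such that, almost surely,*

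$$L(\tau,\beta)-\sigma_0(\tau)\ \ge\ c\,h\,\|\beta-\beta_0(\tau)\|-Ch^2\tag{2}$$

*for all $\tau\in\Delta$, all $\beta\in\mathbb R^p$ and all $h$ with $r_n\le h\le h_0$.*

The lemma also gives the two properties of the penalized estimator that the corollary needs. Neither is used for Theorem 3.

**Theorem 1.** *Assume C1, C2 and $\lambda_n=o(n)$, and put $a_n=n^{-1/2}+\lambda_n/n$. Then*

$$\sup_{\tau\in\Delta}\|\hat\beta_{\lambda_n}(\tau)-\beta_0(\tau)\|=O_p(a_n),\qquad \sup_{\tau\in\Delta}|\hat\sigma_{\lambda_n}(\tau)-\sigma_0(\tau)|=O_p(a_n^2).$$

**Theorem 2.** *If in addition $\lambda_n/\log\log n\to\infty$, then $\Pr(S_{\lambda_n}=S_T)\to1$.*

These contain ZP's Theorems 1 and 2(i). For $\lambda_n=0$, Theorem 1 gives the classical uniform root-$n$ rate of regression quantiles (see, e.g., Gutenbrunner and Jurečková, 1992).

## 3 The BIC-type tuning parameter selector

For $S\subset\{2,\dots,p\}$, let $\hat\sigma(S,\tau)$ be the minimum of $L(\tau,\beta)$ over vectors supported on $\{1\}\cup S$. The criteria of ZP are

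$$BIC_S=\int_\Delta\log\hat\sigma(S,\tau)\,d\tau+|S|\frac{\log n}n,\qquad BIC(\lambda)=\int_\Delta\log\hat\sigma_\lambda(\tau)\,d\tau+|S_\lambda|\frac{\log n}n.$$

We compare both with the value at the true coefficient function,

$$BIC_0=\int_\Delta\log\sigma_0(\tau)\,d\tau+|S_T|\frac{\log n}n.$$

Since $\beta_0(\tau)$ is supported on $\{1\}\cup S_T$, we always have $BIC_0\ge BIC_{S_T}$. The wrong models are the overfitted ones, $OF=\{S:S\supsetneq S_T\}$, and the underfitted ones, $UF=\{S:S\not\supset S_T\}$.

**Theorem 3.** *Under C1–C3, w.h.p.*

$$\min_{S\in OF\cup UF}BIC_S\ \ge\ BIC_0+\frac{\log n}{2n}.\tag{3}$$

*Consequently,*

$$\Pr\Big\{\min_{S\in OF\cup UF}BIC_S>BIC_{S_T}\Big\}\to1.\tag{4}$$

We pass from models to tuning parameters through a reference sequence, as do Wang et al. (2007) and ZP. Let $\Omega=\{\lambda:S_\lambda\ne S_T\}$, and let $\hat\lambda_n$ minimize $BIC(\lambda)$.

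**Corollary 1.** *Assume C1–C3. For every sequence with $\tilde\lambda_n/\log\log n\to\infty$ and $\tilde\lambda_n=o(\sqrt{n\log n})$,*

$$\Pr\Big\{\inf_{\lambda\in\Omega}BIC(\lambda)>BIC(\tilde\lambda_n)\ge BIC(\hat\lambda_n)\Big\}\to1.$$

*In particular, $\Pr(S_{\hat\lambda_n}=S_T)\to1$.*

This range includes every reference sequence supplied by ZP's Theorems 1 and 2, namely $(\log\log n)^2\ll\tilde\lambda_n\ll\sqrt n$. Finally, nothing is lost by imposing C3 in Theorem 3.

**Proposition 1.** *Under C1 and C2, (4) holds if and only if C3 holds. There are distributions that satisfy the conditions listed by ZP but not C3.*

## 4 Concluding remarks

Theorem 3 establishes the main conclusion of ZP for every distribution under their conditions for which that conclusion is true. The proof shows that overfitting reduces the log loss by only $O_p(1/n)$. Hence it applies unchanged when $\log n/n$ is replaced by any $\phi_n$ with $n\phi_n\to\infty$ and $\phi_n(1+P_n|Y|)\to0$ in probability. We have not considered growing $p$, or the weak convergence result in ZP's Theorem 2(ii), which plays no role in model identification.

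## Appendix

Put $\kappa=\min(\tau_L,1-\tau_U)$, so that $\kappa|z|\le\rho_\tau(z)\le|z|$ for $\tau\in\Delta$. Matrices carry the operator norm. We use Doob's inequality in the form $E\max_{k\le n}M_k^2\le4EM_n^2$, for partial sums $M_k$ of independent centered variables.

### Proof of Lemma 1

**Step 1: Ranks.** Let $U=F(Y\mid X)$, where $F$ is the conditional distribution function of $Y$. Since $F(\cdot\mid x)$ is continuous, $U$ is uniform on $(0,1)$ and independent of $X$. For $e=Y-X'\beta_0(\tau)$ we have $U-\tau=\int_0^{e}f_\tau(t\mid X)\,dt$. By C2, $e$ has the sign of $U-\tau$, and

$$f_0\min(|e|,\delta)\le|U-\tau|\le\bar f\,|e|.\tag{5}$$

**Step 2: A maximal inequality.** For independent copies $(\xi_i,T_i)$ of any pair of real random variables with $E\xi^2<\infty$,

$$E\sup_{t}\big|P_n\,\xi1\{T\le t\}-E\,\xi1\{T\le t\}\big|\le4\sqrt{E\xi^2/n}.\tag{6}$$

This is the usual symmetrization argument (van der Vaart and Wellner, 1996, Lemma 2.3.1). By Jensen's inequality, replacing the inner expectation by an average over an independent sample can only increase the left side. The resulting summands are symmetric, so independent random signs $s_i$ may be inserted. The left side is therefore at most

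$$\frac2n\,E\sup_t\Big|\sum_is_i\xi_i1\{T_i\le t\}\Big|.$$

Given the data, order the terms by $T_i$. Each sum above is then a partial sum of independent centered variables. By Doob's inequality, the supremum has conditional mean at most $2(\sum_i\xi_i^2)^{1/2}$, and (6) follows.

Apply (6) entrywise with $T=U$ to the three weights $\xi=1$, $X$ and $XX'/\|X\|$. They are square integrable and independent of $U$, so

$$\varepsilon_n:=\max_\xi\ \sup_{0\le t\le1}\big\|P_n\,\xi1\{U\le t\}-t\,E\xi\big\|=O_p(n^{-1/2}).\tag{7}$$

Taking $t=1$ shows that also $\|P_nX-EX\|\le\varepsilon_n$. The rest of the proof is deterministic.

**Step 3: The band.** Fix $\tau\in\Delta$ and $0<h\le h_0:=\min(\kappa,f_0\delta/2)$. Put $I_\pm=1\{U\le\tau\pm h\}$ and $I=I_+-I_-$. Since $e$ has the sign of $U-\tau$, for every real $t$,

$$|e-t|-|e|\ \ge\ \begin{cases}t,&U\le\tau-h,\\ |t|-2|e|,&\tau-h<U\le\tau+h,\\ -t,&U>\tau+h.\end{cases}$$

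As $\rho_\tau(z)=|z|/2+(\tau-1/2)z$, this says

$$\rho_\tau(e-t)-\rho_\tau(e)\ \ge\ \Big(\frac{I_++I_-}2-\tau\Big)t+\frac12I\,|t|-I\,|e|.\tag{8}$$

Let $u=\beta-\beta_0(\tau)$, which we may assume is nonzero. Put $t=X'u$ and average (8) over the sample. We bound the three terms by (7).

For the first term, the mean parts cancel because the midpoint of $\tau\pm h$ is $\tau$. Thus

$$P_n\Big(\frac{I_++I_-}2-\tau\Big)X'u\ \ge\ -2\varepsilon_n\|u\|.$$

For the second, let $\mu$ be the smallest eigenvalue of $E(XX'/\|X\|)$. It is positive, since by C1 no nonzero $v$ has $X'v=0$ almost surely. Cauchy–Schwarz gives $|X'u|\ge(X'u)^2/(\|X\|\|u\|)$, so

$$\frac12P_n\,I|X'u|\ \ge\ \frac1{2\|u\|}\,u'\Big(P_n\,I\frac{XX'}{\|X\|}\Big)u\ \ge\ (\mu h-\varepsilon_n)\|u\|.$$

For the third, (5) and $h<f_0\delta$ give $|e|\le h/f_0$ when $I=1$. Hence $P_nI|e|\le2h(h+\varepsilon_n)/f_0$.

Adding the three bounds,

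$$L(\tau,\beta)-\sigma_0(\tau)\ge(\mu h-3\varepsilon_n)\|u\|-2h(h+\varepsilon_n)/f_0.$$

For $h\ge r_n:=(1+6/\mu)\varepsilon_n$, this yields (2) with $c=\mu/2$ and $C=4/f_0$. ∎

### Proof of Theorem 1

Let $W_n=\sup_\tau\sum_{j\in S_T}\omega_j(\tau)$ and $h=r_n+2\lambda_nW_n/(cn)$. By (A1), $h=O_p(a_n)$, so $h\le h_0$ w.h.p. Write $u=\hat\beta_{\lambda_n}(\tau)-\beta_0(\tau)$. Lemma 1, and a comparison of (1) at $\hat\beta_{\lambda_n}(\tau)$ and $\beta_0(\tau)$, give for all $\tau\in\Delta$

$$ch\|u\|-Ch^2\ \le\ \hat\sigma_{\lambda_n}(\tau)-\sigma_0(\tau)\ \le\ \frac{\lambda_nW_n}n\|u\|\ \le\ \frac{ch}2\|u\|.$$

Hence $\|u\|\le2Ch/c$ and $|\hat\sigma_{\lambda_n}(\tau)-\sigma_0(\tau)|\le Ch^2$. ∎

### Proof of Theorem 2

Theorem 1 gives $S_T\subset S_{\lambda_n}$ w.h.p. For the reverse inclusion we compare the slopes of the loss and the penalty, as in Fan and Li (2001).

Let $b_n=\lambda_n/(\sqrt n\log\log n)$. Since $a_n/b_n\to0$, we can choose constants $R_n$ with $a_n\ll R_n\ll b_n$. W.h.p., for every $\tau$, the estimate $\hat\beta_{\lambda_n}(\tau)$ lies in the ball $B_\tau$ of radius $R_n$ about $\beta_0(\tau)$.

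The function $u\mapsto\rho_\tau(e-X'u)-(1\{U\le\tau\}-\tau)X'u$ is $\|X\|$-Lipschitz. It is constant on $\|u\|\le R_n$ unless $|e|<R_n\|X\|$. In that case (5) gives $T_-<\tau<T_+$, where $T_\pm=U\pm\bar fR_n\|X\|$. Also, $\|P_n(1\{U\le\tau\}-\tau)X\|\le2\varepsilon_n$ by (7). So $L(\tau,\cdot)$ is Lipschitz on $B_\tau$ with constant

$$\Lambda_n=2\varepsilon_n+\sup_{t}P_n\,\|X\|\big(1\{T_-\le t\}-1\{T_+\le t\}\big).$$

The average here has mean at most $2\bar fR_nE\|X\|^2$. The bound (6) does not depend on the law of $T$, so it gives $\Lambda_n=O_p(R_n+n^{-1/2})=o_p(b_n)$.

By (A2), w.h.p. $\lambda_n\omega_j(\tau)/n>\Lambda_n$ for all $\tau$ and all $j\ge2$ outside $S_T$. If such a coordinate of $\hat\beta_{\lambda_n}(\tau)$ were nonzero, setting it to zero would keep the vector in $B_\tau$ and strictly decrease (1). This contradicts minimality. ∎

### Proof of Theorem 3

We first bound $\sigma_0$. By (5) and the triangle inequality,

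$$\sigma_0(\tau)\ge\frac\kappa{\bar f}P_n|U-\tau|\ge\frac\kappa{n\bar f}\sum_{k\le n/2}|U_{2k}-U_{2k-1}|,$$

and the right side tends to $\kappa/(6\bar f)$ by the law of large numbers. Put $a=\kappa/(7\bar f)$ and $K=1+E\|X\|\sup_\tau\|\beta_0(\tau)\|$. W.h.p., $\sup_\tau P_n|X'\beta_0(\tau)|\le K$ and

$$a\le\sigma_0(\tau)\le P_n|Y|+K\qquad\text{for all }\tau\in\Delta.\tag{9}$$

Now take $h=r_n$ in (2), and put $\eta_n=2Cr_n^2/a=O_p(1/n)$. W.h.p., for all $S$ and $\tau$,

$$\log\frac{\hat\sigma(S,\tau)}{\sigma_0(\tau)}\ \ge\ \log\Big(1-\frac{Cr_n^2}a\Big)\ \ge\ -\eta_n.\tag{10}$$

There are finitely many models, so it suffices to prove the bound in (3) for each wrong $S$.

**Part I (OF).** Here $|S|\ge|S_T|+1$. By (10), w.h.p.

$$BIC_S-BIC_0\ge\frac{\log n}n-\eta_n\ge\frac{\log n}{2n}.$$

**Part II (UF).** Pick $j\in S_T\setminus S$. By continuity, there are an interval $J\subset\Delta$ of length $\ell>0$ and a constant $h\in(0,h_0]$ such that $|\beta_0^{(j)}|\ge2Ch/c$ on $J$. W.h.p. $r_n\le h$, and then (2) gives $\hat\sigma(S,\tau)\ge\sigma_0(\tau)+Ch^2$ on $J$. Using (9) on $J$ and (10) elsewhere,

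$$BIC_S-BIC_0\ \ge\ \ell\log\Big(1+\frac{Ch^2}{P_n|Y|+K}\Big)-\eta_n-p\,\frac{\log n}n.$$

By C3, the first term divided by $\log n/n$ tends to infinity in probability. This proves (3), and (4) follows from $BIC_0\ge BIC_{S_T}$. ∎

### Proof of Corollary 1

For every $\lambda$, the vector $\hat\beta_\lambda(\tau)$ is supported on $\{1\}\cup S_\lambda$, so $BIC(\lambda)\ge BIC_{S_\lambda}$. By (3), w.h.p.

$$\inf_{\lambda\in\Omega}BIC(\lambda)\ge BIC_0+\frac{\log n}{2n}.$$

By Theorem 2, $S_{\tilde\lambda_n}=S_T$ w.h.p. Theorem 1 and the lower bound in (9) then give

$$BIC(\tilde\lambda_n)-BIC_0=O_p\big(n^{-1}+\tilde\lambda_n^2/n^2\big)=o_p(\log n/n).$$

This proves the strict inequality. The other inequality holds by the definition of $\hat\lambda_n$, and together they imply $\hat\lambda_n\notin\Omega$. ∎

### Proof of Proposition 1

Sufficiency is Theorem 3. For necessity, assume (4) and $S_T\ne\emptyset$. Note that (9) and (10) were derived without C3.

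Let $m_n=\inf_\tau\sigma_0(\tau)$. W.h.p., $m_n\ge\max\{a,\kappa(P_n|Y|-K)\}$, and $\hat\sigma(\emptyset,\tau)\le L(\tau,0)\le\sigma_0(\tau)+K$ for all $\tau$. Together with (10) for $S=S_T$, this gives, w.h.p.,

$$0<BIC_\emptyset-BIC_{S_T}\le\frac K{m_n}+\eta_n-\frac{\log n}n.$$

Hence $m_n\le2Kn/\log n$ w.h.p. With $K'=3K/\kappa$, it follows that

$$\Pr\Big\{\sum_{i\le n}|Y_i|\le K'n^2/\log n\Big\}\to1.$$

Fix $k\ge1$, and apply this to $k$ consecutive blocks of $N=\lceil n/k\rceil$ copies of $Y$. W.h.p.,

$$\sum_{i\le n}|Y_i|\le\frac{kK'N^2}{\log N}\le\frac{2K'}k\cdot\frac{n^2}{\log n}.$$

Since $k$ is arbitrary, C3 holds.

For the last assertion, let $Z$ be uniform on $[0,1]$ and $Y=Z+V$, where $V$ is independent of $Z$ with density $(1+|t|)^{-4/3}/6$. This density is bounded, positive and Lipschitz, so ZP's conditions hold, and $S_T=\{2\}$. Since $\Pr(|V|>t)=(1+t)^{-1/3}$, w.h.p. $\max_i|Y_i|>n^2$. Thus $P_n|Y|>n$ w.h.p., and C3 fails. ∎
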